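\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\nF}[1]{\lVert #1\rVert_{\mathrm F}}

\begin{document}

\title{Minimal support in linear random coefficient models:\\
Gaussian universality and the precision of least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a linear random coefficient model with $d$ regressors, the $k$-th conditional moment of the response is a polynomial with $N\sim d^k/k!$ free coefficients. At least $N$ support points of the regressors are needed to determine such a polynomial, and we study how well $n\ge N$ randomly drawn points do so. Let $k\ge2$ be fixed and $d\to\infty$, and let the points be drawn from a product distribution with a uniform moment condition, which admits binary, three-point and normal regressors. We prove that, for every $n\ge N$, the smallest eigenvalue of the standardized Gram matrix, the trace of its inverse and any given diagonal entry of its inverse behave asymptotically as for an $n\times N$ design with independent normal entries. In particular, Edelman's law for the least singular value holds at $n=N$, although each row is a function of only $d$ random variables. For least squares, the finite support inflates the risk by the factor $n/(n-N)$ if $d^\epsilon\le n-N=O(N)$. At $n=N$, under approximate homoscedasticity and a fourth moment bound, the error of an estimated coefficient is asymptotically Cauchy.
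\end{abstract}

\section{Introduction}

The effect of a covariate often differs between individuals for reasons which are not observed. The variances, covariances and higher moments of these effects describe how large such differences are. In designed experiments and surveys they have to be learned from finitely many covariate profiles, and one then has to decide how many profiles are enough.

We study this question in the model
\begin{equation}\label{eq:model}
Y=B_0+\bW^\top\mathbf B ,
\end{equation}
where the coefficient vector $\bA=(B_0,\mathbf B^\top)^\top$ is random and independent of the regressors $\bW=(W_1,\dots,W_d)^\top$.

Least squares estimation of the first two moments of $\bA$ goes back to Hildreth and Houck (1968) and Swamy (1970). The distribution of $\bA$ is estimated by Beran and Hall (1992), Hoderlein, Klemel\"a and Mammen (2010) and Gaillac and Gautier (2022), among others. Our starting point is the work of Hermann and Holzmann (2025) on regressors with finite support. They show that a positive definite covariance matrix of $\bA$ is identified exactly when there are $N=(d+1)(d+2)/2$ support points at which the $N\times N$ matrix of monomials of degree at most two is invertible. They give an analogous sufficient condition for moments of order $k$. Botosaru and Powell (2026) show that the rank condition is necessary at every order and extend it to panels.

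A rank condition does not say how precisely the moments can be estimated. This depends on the inverse of the Gram matrix of the monomials. For their results on variable selection with growing $d$, Hermann and Holzmann control this inverse by letting the number $n$ of design points grow much faster than $N$. In this paper we determine its size for all $n\ge N$, including the minimal number $n=N$. We assume that the order $k\ge2$ is fixed and that the points are drawn at random, with independent coordinates which satisfy a moment condition. The answer does not depend on the distribution of the coordinates, and it is the same as for a design with independent normal entries. In this sense, three values per regressor are as good as a continuum for estimating a covariance matrix.

\medskip

At $n=N$ this is a question about the least singular value of a random matrix. Edelman (1988) found its limit law for normal entries, and Tao and Vu (2010) proved that the law is universal for independent entries. In our matrix the $N$ entries of a row are functions of only $d\asymp N^{1/k}$ variables. For such polynomial or tensor designs much is known at the scale on which $n-N$ is proportional to $N$. See Bryson, Vershynin and Zhao (2021) for the Marchenko--Pastur law, Misiakiewicz (2022) for regression risks, and Kogan, Nandy and Huang (2024) for extreme eigenvalues. As $n/N\to1$, these limits degenerate and do not give the order of the smallest eigenvalue. Near $n=N$, the results known to us concern the rank. For uniform binary regressors, Abbe, Shpilka and Wigderson (2015) show that $(1-o(1))N$ rows are linearly independent, see also Baldi and Vershynin (2019). Luh (2026) proves that the square matrix is invertible with probability tending to one.

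We use the idea of Tao and Vu (2010) to project a few rows onto the kernel of all the others. The obstacle is that the projections are polynomials, which in general are far from normal even if all their coefficients are small. Our main new step, Lemma \ref{lem:deloc}, shows that \emph{every} polynomial of degree at most $k$ which nearly vanishes on the support is approximately normal at a new point.

\medskip

Section \ref{sec:main} contains the results on the Gram matrix, and Section \ref{sec:ls} applies them to least squares. The proofs follow in Section \ref{sec:proofs}, except for two auxiliary lemmas which are proved in the supplement.

We write $|x|$ for the Euclidean norm and $\|X\|_q$ for the $L^q$ norm of a random variable. For a matrix $L$, $\|L\|$ and $\nF L$ are the operator and Frobenius norms, and $L_S$ consists of the rows with index in $S$. For symmetric $L$, $L_{SS}$ is a principal submatrix, $\lambda_1(L)\le\lambda_2(L)\le\dots$ are the eigenvalues, and $L+\eta$ means $L+\eta I$.

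\section{Strength of identification from a finite support}\label{sec:main}

From now on, $\bW$ has the distribution from which the support points are drawn. It may change with $d$, and all limits refer to $d\to\infty$.

\begin{assumption}\label{ass}
The order $k\ge2$ is fixed, the support points $\bw_1,\dots,\bw_n$ are independent copies of $\bW$, and
\begin{itemize}
\item[(A1)] $W_1,\dots,W_d$ are independent, are not constant and have moments of all orders,
\item[(A2)] for each $q>2$ there is a constant $K_q$, not depending on $d$ or $j$, such that $\|F(W_j)\|_q\le K_q\|F(W_j)\|_2$ for all univariate polynomials $F$ of degree at most $2k$.
\end{itemize}
\end{assumption}

Given (A1), condition (A2) holds if the marginal laws come from a fixed finite family, since norms on a finite-dimensional space are equivalent. It also holds for discrete regressors whose atoms have probabilities bounded away from zero.

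Let $N$ be the dimension of the space of polynomials in $\bW$ of degree at most $k$, regarded as a subspace of $L^2$. Let $v(\bW)\in\R^N$ list an orthonormal basis of this space. If $\bA$ has moments of order $k$, then in model \eqref{eq:model}
\begin{equation}\label{eq:moment}
\E[Y^k\mid\bW=\bw]=\E\big[\big((1,\bw^\top)\bA\big)^k\big]=\vartheta^\top v(\bw)
\end{equation}
for some $\vartheta\in\R^N$. If every regressor takes at least $k+1$ values, then $N=\binom{d+k}{k}$, and each mixed moment of $\bA$ of order $k$ is a linear function of $\vartheta$. Otherwise $\vartheta$ represents those linear combinations of the moments which enter \eqref{eq:moment}. In all cases $N=\binom dk+O(d^{k-1})$. We set
\[
v_i=v(\bw_i),\qquad M=[v_1,\dots,v_n]^\top,\qquad G=M^\top M .
\]

The values of \eqref{eq:moment} on the support determine an unrestricted $\vartheta$ if and only if $G$ is invertible. The eigenvalues of $G$ do not depend on the choice of basis. For instance,
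\[
\frac{\lambda_1(G)}{n}=\min_{\deg F\le k,\ \|F(\bW)\|_2=1}\ \frac1n\sum_{i=1}^nF(\bw_i)^2 .
\]
For $k=2$ and at least three values per regressor, $G/n$ is the fourth moment matrix of Hermann and Holzmann (2025) for the uniform law on the support, standardized by the same matrix for $\bW$.

\subsection{Supports of nearly minimal size}

Let $\widetilde G=\widetilde M^\top\widetilde M$ be a Wishart matrix, where $\widetilde M$ is $n\times N$ with independent standard normal entries.

\begin{theorem}[Universality at the threshold]\label{th:hard}
Under Assumption \ref{ass} there are constants $c,C>0$, depending only on $k$ and $(K_q)$, such that the following holds for $N\le n\le N+d^c$.
\begin{enumerate}
\item There is a coupling of $G$ and $\widetilde G$ under which, with probability at least $1-Cd^{-c}$, $G$ is invertible and
\[
\max_{j\le d^c}\bigg|\frac{\lambda_j(G)}{\lambda_j(\widetilde G)}-1\bigg|
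+\bigg|\frac{\tr G^{-1}}{\tr\widetilde G^{-1}}-1\bigg|\le Cd^{-c}.
\]
\item For each deterministic unit vector $u\in\R^N$ there is a coupling of $G$ and a chi-square variable $\chi^2_{n-N+1}$ under which, with probability at least $1-Cd^{-c}$,
\[
\big|\,\chi^2_{n-N+1}\; u^\top G^{-1}u-1\,\big|\le Cd^{-c}.
\]
\end{enumerate}
\end{theorem}

The following limit is due to Edelman (1988) for $\widetilde G$, and the first part of the theorem transfers it to $G$.

\begin{corollary}\label{cor:edelman}
Under Assumption \ref{ass} and for $n=N$,
\[
\Prob\big(N\lambda_1(G)\le t\big)\to1-\exp\big(-t/2-\sqrt t\,\big),\qquad t\ge0 .
\]
\end{corollary}

\subsection{Larger supports}

\begin{theorem}[Deterministic equivalents]\label{th:soft}
Let Assumption \ref{ass} hold, and let $n-N\ge d^\epsilon$ for some fixed $\epsilon>0$. Then for every sequence of deterministic unit vectors $u$, the three quantities
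\[
\frac{\lambda_1(G)}{(\sqrt n-\sqrt N)^2},\qquad \frac{n-N}{N}\,\tr G^{-1},\qquad (n-N)\,u^\top G^{-1}u
\]
converge to $1$ in probability.
\end{theorem}

The proof also applies to $\widetilde G$. Since we may take $\epsilon=c$, the two theorems together cover all $n\ge N$.

\begin{remark}
An invertible affine transformation of $\bW$ preserves the space of polynomials of degree at most $k$. Both theorems therefore hold for such transformations of regressors satisfying Assumption \ref{ass}, in particular for normal regressors with any positive definite covariance matrix.
\end{remark}

\begin{remark}
We do not treat other forms of dependence, growing $k$, or optimized supports, and we have not tried to optimize $c$. For invertibility alone and uniform binary regressors, the failure probability of Luh (2026), which is $d^{-1/2}$ up to logarithms, is smaller than ours.
\end{remark}

\section{Precision of the least squares estimator}\label{sec:ls}

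Suppose that $r$ independent responses from \eqref{eq:model} are observed at each support point. Let $\widehat f_i$ be a statistic of the responses at $\bw_i$. Given the support, the $\widehat f_i$ are independent. We assume that their conditional means and variances are $f(\bw_i)$ and $\psi(\bw_i)$, where $f=\vartheta^\top v$ and $\psi$ is a polynomial of degree at most $2k$ with $\bar\psi=\E\psi(\bW)>0$.

This form arises in two basic cases when $\bA$ has moments of order $2k$. The first is the average of $Y^k$, for which $f$ is given by \eqref{eq:moment}. The second, for $k=2$ and $r\ge2$, is the sample variance, for which $f(\bw)=(1,\bw^\top)\Sigma(1,\bw^\top)^\top$ with $\Sigma$ the covariance matrix of $\bA$. The least squares estimator is
\[
\widehat\vartheta=G^{-1}M^\top(\widehat f_1,\dots,\widehat f_n)^\top ,
\]
and $|\widehat\vartheta-\vartheta|^2$ is the mean squared error of the fitted function at a new point $\bW$.

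\begin{corollary}\label{cor:ls}
Let Assumption \ref{ass} hold, and fix $\epsilon,C_0>0$.
\begin{enumerate}
\item If $d^\epsilon\le n-N\le C_0N$, then
\[
\E\big[|\widehat\vartheta-\vartheta|^2\,\big|\,\bw_1,\dots,\bw_n\big]=(1+o_\Prob(1))\;\bar\psi\,\frac{N}{n-N}.
\]
\item Let $a=n-N\ge0$ be fixed. Suppose that $\var\psi(\bW)\le d^{-\epsilon}\bar\psi^2$, and that the conditional fourth central moment of $\widehat f_i$ is at most $C_0\psi(\bw_i)^2$. Then for every sequence of deterministic unit vectors $u$,
\[
\sqrt{(a+1)/\bar\psi}\;\,u^\top(\widehat\vartheta-\vartheta)
\]
converges in distribution to Student's $t$ with $a+1$ degrees of freedom. For $n=N$ this is the Cauchy law.
\end{enumerate}
\end{corollary}

\begin{remark}
The first part needs no homoscedasticity. For the average of $Y^k$ we have $\bar\psi=\psi_1/r$ with $\psi_1=\E\var(Y^k\mid\bW)$, and the risk is equivalent to
\[
\frac{\psi_1N}{nr}\cdot\frac{n}{n-N}.
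\]
For a given total sample size $nr$, the second factor is the price of the finite support. It equals $2$ for $n=2N$.
\end{remark}

\begin{remark}
The limit in the second part includes the randomness of the support. Its conditions hold, for example, for sample variances if $\bA$ is normal, the regressors are standardized and $\nF\Sigma\le d^{-\epsilon}\tr\Sigma$. Indeed, then $\psi=2f^2/(r-1)$, $\E f(\bW)=\tr\Sigma$ and $\var f(\bW)\le C\nF\Sigma^2$, and Lemma \ref{lem:poly}(i) below bounds $\var\psi(\bW)$.
\end{remark}

\section{Proofs of the main results}\label{sec:proofs}

Throughout, $d$ is sufficiently large. Constants may depend on $k$, on $(K_q)$ and on parameters declared fixed, and $C$ may change from line to line. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(d^{-q})$ for every fixed $q$. All such bounds are uniform in the free indices, so polynomially many of these events may be intersected.

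\subsection{Polynomials in independent variables}

The statements are invariant under an orthogonal change of basis. We therefore use the basis of products $\prod_j\varphi_{j,\alpha_j}(W_j)$, $\sum_j\alpha_j\le k$, of the univariate orthonormal polynomials. Write $v=v(\bW)$, and let $\xi_j=\varphi_{j,1}(W_j)$ be the standardized regressors. The first lemma collects standard estimates. Part (ii) is an elementary case of the inequalities of Adamczak and Wolff (2015).

\begin{lemma}\label{lem:poly}
Let $F$ be a polynomial in $\xi$ of degree at most $2k$, and let $L\in\R^{N\times N}$ be symmetric.
\begin{itemize}
\item[(i)] $\|F\|_q\le C_q\|F\|_2$ for all $q>2$. Hence $|F-\E F|\le d^\epsilon(\var F)^{1/2}$ w.o.p., for each fixed $\epsilon>0$.
\item[(ii)] $\var F\le C\sum_{i=1}^{2k}\nF{\E\nabla^iF}^2$, where $\nabla^iF$ is the array of partial derivatives of order $i$.
\item[(iii)] $\var(v^\top Lv)\le Cd^{k-1}\nF L^2$.
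\end{itemize}
\end{lemma}

For $x\in\R^N$ let $Q_x=\sum_{|I|=k}x_I\prod_{j\in I}\xi_j$ be the multilinear part of degree $k$ of $x^\top v$. Let $x^\circ$ consist of the remaining $O(d^{k-1})$ coordinates of $x$. Define a symmetric array by $T_x(j_1,\dots,j_k)=x_{\{j_1,\dots,j_k\}}$ for distinct indices and zero otherwise, and let $T_x^{(i)}$ be this array written as a $d^i\times d^{k-i}$ matrix. Then $\nF{T_x^{(i)}}\le\sqrt{k!}\,|x|$. Put
\[
\rho(x)=\max\big\{|x^\circ|,\ \|T_x^{(1)}\|,\dots,\|T_x^{(k-1)}\|\big\}.
\]
The next lemma is a version of the central limit theorem for multilinear forms, see de Jong (1990) and Nourdin, Peccati and Reinert (2010).

\begin{lemma}\label{lem:clt}
Let $x_1,\dots,x_s\in\R^N$ be orthonormal with $\rho(x_l)\le\tau\le1$ for all $l$.
\begin{itemize}
\item[(i)] The vector $X=(x_l^\top v)_{l\le s}$ can be coupled with $Z\sim\mathcal N(0,I_s)$ so that $\E|X-Z|\le Cs^3\tau^{1/3}$.
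\item[(ii)] If $L=\sum_l\mu_lx_lx_l^\top$ with $\mu_l\ge0$, then $\var(v^\top Lv)\le C\nF L^2+C\tau^{1/6}(\tr L)^2$.
\end{itemize}
\end{lemma}

The seminorm $\rho$ is controlled by $e^{o(N)}$ linear functionals. To see this, take $1/4$-nets of the unit spheres of the space of the $x^\circ$ and of $\R^{d^i}$, $1\le i<k$. Then $\|T_x^{(i)}\|$ is at most twice the maximum of $|y^\top T_x^{(i)}y'|$ over net points $y,y'$, and similarly for $|x^\circ|$. Each map $x\mapsto y^\top T_x^{(i)}y'$ is linear with norm at most $\sqrt{k!}$. Hence there is a deterministic set $\mathcal U$ of unit vectors with
\begin{equation}\label{eq:net}
|\mathcal U|\le\exp(Cd^{k-1}),\qquad \rho(x)\le C\max_{u\in\mathcal U}|u^\top x|\quad\text{for all }x\in\R^N .
\end{equation}

\subsection{Polynomials which nearly vanish on the support}

Let $G_i=\sum_{j\le i}v_jv_j^\top$ and $P_i(\eta)=\eta(G_i+\eta)^{-1}$ for $\eta>0$. Let $P_i(0)$ be the orthogonal projection onto $\ker G_i$. These matrices lie between $0$ and $I$, decrease in $i$ and increase in $\eta$. With $P=P_i(\eta)$, the Sherman--Morrison formula gives
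\begin{equation}\label{eq:update}
P_{i+1}(\eta)=P-\frac{Pv_{i+1}v_{i+1}^\top P}{\eta+v_{i+1}^\top Pv_{i+1}}
\end{equation}
whenever the denominator is positive.

For any number $n$ of rows and $\eta>0$, let $P^{(j)}$ be $P_n(\eta)$ computed without row $j$. Then $0\le\tr P^{(j)}-\tr P_n(\eta)\le1$. With $H=MM^\top$, the same formula yields
\begin{equation}\label{eq:h}
h_j(\eta):=\big[\eta(H+\eta)^{-1}\big]_{jj}=\frac{\eta}{\eta+v_j^\top P^{(j)}v_j},
\qquad \tr P_n(\eta)=N-n+\sum_{j\le n}h_j(\eta).
\end{equation}

\begin{lemma}\label{lem:deloc}
There are a constant $c_1>0$, an integer $n_*\le N-Nd^{-1/40}$ and a number $\eta_*\ge Nd^{-1/10}$ such that w.o.p.
\begin{equation}\label{eq:deloc}
\rho(x)\le d^{-c_1}\quad\text{for all unit vectors $x$ with }\ x^\top G_{n_*}x\le\eta_* .
\end{equation}
\end{lemma}

\begin{proof}
Let $J=\lfloor(\log_2d)/40\rfloor$. For $0\le l\le J$ put
\[
m_l=2^{-l}N,\qquad n_l=N-\lceil m_l\rceil,\qquad \eta_l=16^{-l}N ,
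\]
and let $n_*=n_J$ and $\eta_*=\eta_J$. Note that $m_l\ge Nd^{-1/40}$.

\emph{Step 1.} The event $E_l=\{\tr P_{n_l}(\eta_l)\le3m_l\}$ holds w.o.p. Indeed, call this trace $t$. By Lemma \ref{lem:poly}(i) and (iii), w.o.p.\ $v_j^\top P^{(j)}v_j\ge t-Nd^{-1/4}$ for all $j\le n_l$. If $t>3m_l$, this is at least $t/2$. Then \eqref{eq:h} and $N\eta_l\le m_l^2$ give $t\le m_l+1+2N\eta_l/t<3m_l$, a contradiction.

\emph{Step 2.} Fix a unit vector $u$ and let $y_l=u^\top P_{n_l}(\eta_l)u$, so that $y_0=1$. We claim that for some constant $c'>0$ and all $l<J$,
\begin{equation}\label{eq:contract}
\Prob\big(E_l,\ y_{l+1}>e^{-c'}y_l\big)\le e^{-c'm_l}.
\end{equation}
Condition on the first $n_l$ rows and assume $E_l$. For $n_l\le i<n_{l+1}$ write $P_i=P_i(\eta_l)$, so that $\tr P_i\le3m_l$. Call step $i$ successful if
\[
(u^\top P_iv_{i+1})^2\ge\tfrac12|P_iu|^2\qquad\text{and}\qquad v_{i+1}^\top P_iv_{i+1}\le3m_l/c_0 .
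\]
By the Paley--Zygmund inequality and Lemma \ref{lem:poly}(i), we can choose a constant $c_0\in(0,1)$ such that the first inequality has probability at least $2c_0$, given the previous rows. By Markov's inequality the second fails with probability at most $c_0$. There are at least $m_l/3$ steps. Hence at least $c_0m_l/6$ of them are successful, except with probability $e^{-c'm_l}$. Assume that this is so, and distinguish two cases.

Suppose first that $|P_iu|^2>u^\top P_iu/16$ at all steps. By \eqref{eq:update} and $\eta_l\le m_l$, each success multiplies $u^\top P_iu$ by at most $1-c_0/(128m_l)$. Monotonicity then gives $y_{l+1}\le\exp(-c_0^2/768)\,y_l$.

Otherwise $|P_iu|^2\le u^\top P_iu/16$ for some $i$, and we gain by lowering $\eta$. For $\lambda\ge0$ let $p=\eta_l/(\lambda+\eta_l)$ and $p'=\eta_{l+1}/(\lambda+\eta_{l+1})$. Then $p'\le p\le2p^2$ if $\lambda\le\eta_l$, and $p'\le p/8$ if $\lambda>\eta_l$. Therefore
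\[
y_{l+1}\le u^\top P_i(\eta_{l+1})u\le\tfrac18u^\top P_iu+2|P_iu|^2\le\tfrac14y_l .
\]
This proves \eqref{eq:contract}.

\emph{Step 3.} Since $d^{k-1}=o(m_J)$, we can sum \eqref{eq:contract} over $l<J$ and $u\in\mathcal U$. With $P=P_{n_*}(\eta_*)$ we find that w.o.p.\ $u^\top Pu\le e^{-c'J}$ for all $u\in\mathcal U$. For $x$ as in \eqref{eq:deloc}, the Cauchy--Schwarz inequality gives
\[
(u^\top x)^2\le(x^\top P^{-1}x)(u^\top Pu)\le2e^{-c'J}.
\]
The lemma now follows from \eqref{eq:net}.
\end{proof}

For $i\ge n_*$, \eqref{eq:deloc} applies to every unit eigenvector of $G_i$ with eigenvalue at most $\eta_*$, because $G_i-G_{n_*}$ is positive semidefinite.

\subsection{Resolvent estimates}

\begin{lemma}\label{lem:var}
There is $c_2>0$ such that on the event \eqref{eq:deloc}, for all $i\ge0$ and $\eta\ge0$, the matrix $P=P_i(\eta)$ satisfies
\[
\var(v^\top Pv)\le C\tr P+d^{-c_2}(\eta+\tr P)^2 ,
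\]
where the variance is taken over an independent row $v$.
\end{lemma}

\begin{proof}
We have $\nF P^2\le\tr P$. If $i<n_*$, then $\tr P\ge N-i\ge Nd^{-1/40}$, and Lemma \ref{lem:poly}(iii) gives the bound $d^{-1/2}(\tr P)^2$. If $i\ge n_*$, split $P=L_1+L_2$ according to whether the eigenvalue of $G_i$ is at most $\eta_*$ or not. Lemma \ref{lem:clt}(ii) applies to $L_1$ with $\tau=d^{-c_1}$. Since $\|L_2\|\le\eta/\eta_*$, Lemma \ref{lem:poly}(iii) gives $\var(v^\top L_2v)\le Cd^{k-1}N\eta^2/\eta_*^2\le Cd^{-4/5}\eta^2$.
\end{proof}

The next lemma is a local Marchenko--Pastur law on the negative half-line; see Cacciapuoti, Maltsev and Schlein (2013) for a local law at the hard edge with independent entries. For part (iii) we move $\eta$ along a characteristic curve, in the spirit of von Soosten and Warzel (2019).

\begin{lemma}\label{lem:local}
Fix $0<\epsilon\le c_2$ and $C_0>0$. Let $0\le n\le C_0N$ and $0\le\kappa<1$ be such that $\beta:=N/(1-\kappa)-n\ge d^\epsilon$. Put $\eta=\kappa\beta$ and $\delta=d^{-\epsilon/4}$, and let $u$ be a deterministic unit vector. Then w.o.p.
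\begin{itemize}
\item[(i)] $\eta+\tr P_n(\eta)=(1+O(\delta))\,\beta$, and $P_n(0)$ has rank exactly $N-n$ if $\kappa=0$,
\item[(ii)] $h_j(\eta)=(1+O(\delta))\,\kappa$ for all $j\le n$, if $\kappa>0$,
\item[(iii)] $u^\top P_n(\eta)u=(1+O(\delta))\,(1-\kappa)\beta/N$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\delta_1=d^{-\epsilon/3}$. Suppose first that $\kappa=0$. For $i<n$ we have $\tr P_i(0)\ge\beta$, so Lemmas \ref{lem:var} and \ref{lem:poly}(i) show that $P_i(0)v_{i+1}\ne0$ w.o.p. Hence the rows are linearly independent, which is (i).

Now let $\kappa>0$, $b=\eta+\tr P_n(\eta)$ and $e_j=v_j^\top P^{(j)}v_j-\tr P_n(\eta)$. Apply the same two lemmas to the rows other than $j$. W.o.p., for all $j$,
\[
|e_j|\le1+d^{\epsilon/10}\big(C\sqrt{b+1}+d^{-c_2/2}(b+1)\big)\le\delta_1(b+\beta).
\]
By \eqref{eq:h} and the definition of $\beta$,
\[
b-\eta=N-n+\sum_{j\le n}\frac{\eta}{b+e_j},\qquad \beta-\eta=N-n+\frac{n\eta}{\beta}.
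\]
If $b-\beta>\delta_1(b+\beta)$, then all $b+e_j$ exceed $\beta$, and the two equations give $b\le\beta$, a contradiction. The case $\beta-b>\delta_1(b+\beta)$ is excluded in the same way, as all $b+e_j$ are positive. Thus $b$ and all $b+e_j$ equal $(1+O(\delta_1))\beta$. This proves (i) and (ii), even with $\delta_1$ in place of $\delta$.

For (iii), put $\beta_i=N/(1-\kappa)-i$ and $y_i=u^\top P_i(\kappa\beta_i)u$ for $0\le i\le n$. Fix $i<n$, and let $P=P_i(\kappa\beta_i)$ and $P'=P_i(\kappa\beta_{i+1})$. Corresponding eigenvalues of these matrices satisfy
\begin{equation}\label{eq:pp}
p'=\frac{\beta_{i+1}}{\beta_i}\cdot\frac{p}{1-p/\beta_i},
\end{equation}
also if $\kappa=0$. Define
\[
\gamma_i=\frac{|P'u|^2}{u^\top P'u}\in[0,1],\qquad X_i=\frac{(u^\top P'v_{i+1})^2}{|P'u|^2},
\]
with $\gamma_i=0$ and $X_i=1$ if $P'u=0$. Given the first $i$ rows, $X_i$ has mean one and bounded moments of every order. Expanding \eqref{eq:pp} and then using \eqref{eq:update}, we get
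\[
y_{i+1}=y_i\,\frac{\beta_{i+1}}{\beta_i}\Big(1+\frac{\gamma_i}{\beta_i}+O(\beta_i^{-2})\Big)
\Big(1-\frac{\gamma_iX_i}{\kappa\beta_{i+1}+v_{i+1}^\top P'v_{i+1}}\Big).
\]
By (i) for $i$ rows, Lemmas \ref{lem:var} and \ref{lem:poly}(i), and \eqref{eq:pp}, the last denominator is $(1+O(\delta_1))\beta_i$ w.o.p. Moreover, $X_i\le d^{\epsilon/20}$ w.o.p., $\sum_{i<n}\beta_i^{-1}\le C\log d$ and $\sum_{i<n}\beta_i^{-2}\le1/\beta$. Taking logarithms and summing, we obtain w.o.p.
\[
\log\frac{y_n}{\beta_n}-\log\frac{y_0}{\beta_0}=\sum_{i<n}\frac{\gamma_i(1-X_i)}{\beta_i}+O(\delta).
\]
The sum is a martingale, and its $L^q$ norm is at most $C_q\beta^{-1/2}$ by Burkholder's inequality. It is therefore $O(\delta)$ w.o.p. Since $y_0/\beta_0=(1-\kappa)/N$, (iii) follows.
\end{proof}

From now on $a=n-N\ge0$. For $\eta>0$ let $t=t(\eta)$ be the positive root of
\begin{equation}\label{eq:t}
N=(a+\eta)\,t+\eta\,t^2 .
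\end{equation}
The choice $\kappa=1/(1+t)$ gives $\beta=\eta(1+t)$. If $\eta(1+t)\ge d^\epsilon$ and $t$ is bounded away from zero, Lemma \ref{lem:local} thus shows that w.o.p.
\begin{equation}\label{eq:local}
\tr(G+\eta)^{-1}=(1+o(1))\,t,\qquad u^\top(G+\eta)^{-1}u=(1+o(1))\frac tN,\qquad h_j(\eta)=\frac{1+o(1)}{1+t},
\end{equation}
uniformly in $j$.

If the rows are standard normal vectors instead, then Lemma \ref{lem:poly}(i) holds for linear and quadratic forms in $v$, $\var(v^\top Lv)=2\nF L^2$, and all projections are exactly normal. Hence Lemma \ref{lem:poly}(iii) and Lemmas \ref{lem:clt}--\ref{lem:local} hold with $\rho\equiv0$, and the next subsection applies to $\widetilde G$ as well.

\subsection{Proofs for Section \ref{sec:main}}

\begin{proof}[Proof of Theorem \ref{th:hard}]
Let $c=\min(c_1,c_2,1)/300$ and $D=d^c$, so that $a\le D$. Call an event \emph{likely} if it has probability $1-O(1/D)$.

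\emph{Step 1: a priori bounds.} For $D\le x\le D^4$, equation \eqref{eq:t} gives $N/(3x)\le t(x^2/N)\le N/x$. By \eqref{eq:local}, for each such $x$ we have w.o.p.
\begin{equation}\label{eq:apriori}
\tr\Big(G+\frac{x^2}{N}\Big)^{-1}\asymp\frac Nx,\qquad
u^\top\Big(G+\frac{x^2}{N}\Big)^{-1}u\asymp\frac1x,\qquad
\max_jh_j\Big(\frac{x^2}{N}\Big)\le\frac{Cx}{N}.
\end{equation}

\emph{Step 2: reduction to a small matrix.} Put $\eta=D^8/N$, $m=\lceil D^{11}\rceil$ and $s=m-a$. Let $S\subset\{1,\dots,n\}$ be a uniformly random set of size $m$, independent of the rows. For fixed vectors $z_1,\dots,z_n$, the variance formula for sampling without replacement gives
\begin{equation}\label{eq:sample}
\E\,\Big\|\frac nm\sum_{i\in S}z_iz_i^\top-\sum_{i\le n}z_iz_i^\top\Big\|_{\mathrm F}^2\le\frac nm\sum_{i\le n}|z_i|^4 .
\end{equation}

Let $\mu_j=\lambda_j(H)$, with orthonormal eigenvectors $e_j$. The first $a$ eigenvalues vanish, and $\mu_{a+j}=\lambda_j(G)$. Let $U$ have as columns the $e_j$ with $\mu_j\le\eta$, and let $L=\sum_{\mu_j>\eta}\mu_j^{-1}e_je_j^\top$. The $i$-th rows of $U$ and of $(\eta L)^{1/2}$ have squared norms at most $2h_i(\eta)\le CD^4/N$. For either family of rows, the right side of \eqref{eq:sample} is thus $O(D^{-3})$. Since $\|\eta L\|\le1$, it is likely that
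\begin{equation}\label{eq:embed}
\Big\|\frac nmU_S^\top U_S-I\Big\|\le\frac1D,\qquad \frac nm\|L_{SS}\|\le\frac2\eta .
\end{equation}
In particular, $U$ then has at most $m$ columns.

Let $P$ be the orthogonal projection onto $\ker M_{S^c}$. For $\zeta>0$, the Schur complement formula gives
\[
\big([(H+\zeta)^{-1}]_{SS}\big)^{-1}=\zeta I+\zeta M_S(M_{S^c}^\top M_{S^c}+\zeta)^{-1}M_S^\top ,
\]
which tends to $M_SPM_S^\top$ as $\zeta\to0$. Let $\nu_j(\zeta)$ be $m/n$ times the $j$-th smallest eigenvalue of this matrix, and let $\nu_j$ be its limit.

We have $(H+\zeta)^{-1}=U\Lambda U^\top+L_\zeta$, where $\Lambda$ is diagonal with entries $(\mu_j+\zeta)^{-1}$ and $L_\zeta$ lies between $0$ and $L$. The nonzero eigenvalues of $U_S\Lambda U_S^\top$ are those of $\Lambda^{1/2}U_S^\top U_S\Lambda^{1/2}$. Hence \eqref{eq:embed} and Weyl's inequality yield
\[
\frac{1-1/D}{\mu_j+\zeta}\le\frac1{\nu_j(\zeta)}\le\frac{1+1/D}{\mu_j+\zeta}+\frac2\eta\qquad\text{if }\mu_j\le\eta ,
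\]
and $\nu_j(\zeta)\ge\eta/2$ for the other $j\le m$. Clearing denominators and letting $\zeta\to0$, we get $(1-1/D)\nu_j\le\mu_j\le(1+1/D)\nu_j+2\mu_j\nu_j/\eta$ in the first case. With the convention that missing eigenvalues are infinite, it follows that
\begin{equation}\label{eq:reduce}
\mu_j=(1+O(1/D))\,\nu_j\qquad\text{whenever }\min(\mu_j,\nu_j)\le D^7/N .
\end{equation}

\emph{Step 3: the small matrix is nearly Gaussian.} There are $N-s\ge n_*$ rows outside $S$. Apply Lemma \ref{lem:deloc} to them, and Lemma \ref{lem:local} with $\kappa=0$ and $\epsilon=4c$. W.o.p., $P$ has rank $s$, all unit vectors in its range satisfy $\rho\le d^{-c_1}$, and
\begin{equation}\label{eq:Pu}
|Pu|^2=(1+O(1/D))\,s/N .
\end{equation}
Let the columns of $\Gamma$ be an orthonormal basis of this range, chosen as a function of the rows outside $S$. Put $V=M_S\Gamma\in\R^{m\times s}$. Then $\nu_{a+j}=(m/n)\lambda_j(V^\top V)$.

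Given $S$ and the rows outside $S$, the rows of $V$ are independent. By Lemma \ref{lem:clt}(i) we can couple $V$ with an $m\times s$ standard normal matrix $Z$, independent of $S$ and of these rows, so that $\E\nF{V-Z}\le Cm^4d^{-c_1/3}$. On the exceptional event we choose $Z$ independently. By the choice of $c$, it is likely that $\|V-Z\|\le m^{-2}$.

The least singular value of an $s\times s$ standard normal matrix is below $x$ with probability at most $Cx\sqrt s$ (Sankar, Spielman and Teng, 2006), and adding rows does not decrease it. So it is likely that $|Zz|\ge|z|/m$ for all $z$, and then
\begin{equation}\label{eq:VZ}
(1-1/m)\,|Zz|\le|Vz|\le(1+1/m)\,|Zz|\qquad\text{for all }z\in\R^s .
\end{equation}
Together with \eqref{eq:reduce}, this shows that it is likely that
\begin{equation}\label{eq:GZ}
\lambda_j(G)=(1+O(1/D))\,\frac mn\lambda_j(Z^\top Z)
\end{equation}
whenever $\lambda_j(G)$ or $(m/n)\lambda_j(Z^\top Z)$ is at most $D^6/N$. In particular, $G$ is invertible.

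\emph{Step 4: proof of the first part.} Steps 1--3 also apply to $\widetilde G$. Glue the two couplings so that they share the matrix $Z$. Let $\mathcal J$ be the set of $j$ with $\min(\lambda_j(G),\lambda_j(\widetilde G))\le D^4/N$, which is an initial segment of the indices. By \eqref{eq:GZ}, $\lambda_j(G)=(1+O(1/D))\lambda_j(\widetilde G)$ for $j\in\mathcal J$. By \eqref{eq:apriori},
\[
\sum_{j\notin\mathcal J}\frac1{\lambda_j(G)}\le2\tr\Big(G+\frac{D^4}{N}\Big)^{-1}\le\frac{CN}{D^2},
\qquad \tr G^{-1}\ge\tr\Big(G+\frac{D^2}{N}\Big)^{-1}\ge\frac{N}{CD},
\]
and likewise for $\widetilde G$. Hence the two traces have ratio $1+O(1/D)$. Finally, \eqref{eq:apriori} with $x=D^{3/2}$ gives
\[
\frac{N}{CD^{3/2}}\le\frac{|\mathcal J|N}{D^3}+\frac{CN}{D^2},
\]
so that $|\mathcal J|\ge D$.

\emph{Step 5: proof of the second part.} Let $y=MG^{-1}u$. The solutions of $M^\top\theta=u$ form the set $y+\ker M^\top$, and $y$ is orthogonal to $\ker M^\top$. Write $y=y'+y''$, where $y'=UU^\top y$. By \eqref{eq:apriori},
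\begin{equation}\label{eq:y}
|y|^2=u^\top G^{-1}u\ge\frac1{CD},\qquad |y''|^2\le2u^\top(G+\eta)^{-1}u\le\frac{C}{D^4}.
\end{equation}
By Markov's inequality it is likely that $(n/m)|y''_S|^2\le CD^{-3}$. The column space of $U$ contains $y'$ and $\ker M^\top$, and these two are orthogonal. Thus \eqref{eq:embed} and the triangle inequality give
\[
\frac nm\min\big\{|\theta_S|^2:M^\top\theta=u\big\}=(1+O(1/D))\,u^\top G^{-1}u .
\]

On the other hand, a given $\theta_S$ extends to a solution if and only if $V^\top\theta_S=\Gamma^\top u$. The minimum therefore equals $z^\top(V^\top V)^{-1}z$ with $z=\Gamma^\top u$. By \eqref{eq:VZ} this is $(1+O(1/m))\,z^\top(Z^\top Z)^{-1}z$. Since $z$ is independent of $Z$, the ratio $|z|^2/z^\top(Z^\top Z)^{-1}z$ is chi-square with $m-s+1=a+1$ degrees of freedom (Muirhead, 1982, Theorem 3.2.12). Here we replace $z$ by a fixed unit vector on the exceptional event. The claim follows from $|z|=|Pu|$, \eqref{eq:Pu} and $ns/(mN)=1+O(1/D)$.
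\end{proof}

The lower bound for $\lambda_1(G)$ in Theorem \ref{th:soft} uses the barrier method of Batson, Spielman and Srivastava (2012), as developed for random rows by Srivastava and Vershynin (2013) and Chafa\"i and Tikhomirov (2018). We start the barrier after $N$ rows, using Lemma \ref{lem:local}. This is what allows $n/N\to1$.

\begin{proof}[Proof of Theorem \ref{th:soft}]
We may assume that $\epsilon\le c_2$ and, passing to subsequences, that $\sqrt{N/n}\to y\in[0,1]$. In Steps 1--3 let $y>0$. Put $\Delta=\sqrt n-\sqrt N$, so that $\Delta^2\asymp a^2/N$.

\emph{Step 1: lower bound for $\lambda_1(G)$.} Let $\phi=\sqrt N/\Delta\asymp N/a$ and $\eta_0=N/(\phi(1+\phi))$. Direct calculation gives
\begin{equation}\label{eq:edge}
\eta_0=\Delta^2\sqrt{N/n},\qquad \frac{a}{1+\phi}=\Delta^2+\eta_0 .
\end{equation}
For the first $N$ rows and $\eta=\eta_0$, the root of \eqref{eq:t} is $\phi$, and $\eta_0(1+\phi)\asymp a$. So by \eqref{eq:local}, w.o.p.\ $\Phi:=\tr(G_N+\eta_0)^{-1}=(1+o(1))\phi$. Condition on $N$ rows for which this and \eqref{eq:deloc} hold.

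Set $\omega=a/\log d$ and $\gamma=\omega^{-1/2}\log d=o(1)$. For $i=N,\dots,n$ we maintain a number $\ell<\lambda_1(G_i)$, starting from $\ell=-\eta_0$, in such a way that the trace of $R=(G_i-\ell)^{-1}$ never increases. Each step consists of two moves.

First, if $\tr R^2>\Phi^2/\omega$, we lower $\ell$ until equality holds. The derivative of $\tr R$ in $\ell$ is $\tr R^2$, and $\tr R$ stays in $(0,\Phi]$. So all these moves together lower $\ell$ by at most $\omega/\Phi=o(\Delta^2)$.

Second, with $X=v_{i+1}^\top R^2v_{i+1}/\tr R^2$ and $X'=v_{i+1}^\top Rv_{i+1}$, we add row $i+1$ and raise $\ell$ by
\[
\delta_i=\min\Big\{\frac{(1-\gamma)^2X}{1+X'},\ \frac{\log d}{1+\Phi}\Big\}.
\]
Since $\delta_i\|R\|\le\gamma$, the matrix $R'=(G_i-\ell-\delta_i)^{-1}$, which commutes with $R$, lies between $R$ and $R/(1-\gamma)$. The new trace is
\[
\tr R'-\frac{v_{i+1}^\top R'^2v_{i+1}}{1+v_{i+1}^\top R'v_{i+1}}
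\le\tr R+\Big(\frac{\delta_i}{1-\gamma}-\frac{(1-\gamma)X}{1+X'}\Big)\tr R^2\le\tr R ,
\]
as required.

Given the first $i$ rows, $\E X=1$, $\E X^2\le C$ and $\E X'\le\Phi$. We claim that also $\var X'=o(\Phi^2)$, uniformly in $i$ and in these rows. If $a\ge Nd^{-1/10}$, Lemma \ref{lem:poly}(iii) gives the bound $Cd^{k-1}\Phi^2/\omega$, which suffices. Otherwise $\ell\le a\log d/(1+\Phi)\le\eta_*/2$ throughout. Splitting $R$ as in the proof of Lemma \ref{lem:var}, we then get
\[
\var X'\le C\Phi^2/\omega+Cd^{-c_1/6}\Phi^2+Cd^{k-1}N/\eta_*^2=o(\Phi^2).
\]
It follows that the conditional mean of $(1+\Phi)\delta_i$ is at least $1-o(1)$. As $0\le(1+\Phi)\delta_i\le\log d$ and $a\ge d^\epsilon$, Chebyshev's inequality for martingales yields $\sum_i\delta_i\ge(1-o_\Prob(1))\,a/(1+\phi)$. With \eqref{eq:edge}, the final value of $\ell$ gives
\begin{equation}\label{eq:lower}
\lambda_1(G)\ge(1-o_\Prob(1))\,\Delta^2 .
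\end{equation}

\emph{Step 2: the inverse.} Fix $z>0$ and let $\eta=z\Delta^2$. By \eqref{eq:t}, $a\,t(\eta)/N$ converges to the positive root $g(z)$ of
\begin{equation}\label{eq:g}
1=\Big(1+\frac{1-y}{1+y}\,z\Big)g+\frac{y^2}{(1+y)^2}\,z\,g^2 .
\end{equation}
Since $\eta(1+t)\asymp a$, \eqref{eq:local} shows that both
\[
g_d(z):=\frac aN\tr(G+z\Delta^2)^{-1}\qquad\text{and}\qquad a\,u^\top(G+z\Delta^2)^{-1}u
\]
converge to $g(z)$ in probability. The matrix $G^{-1}$ lies between $(G+\eta)^{-1}$ and $(1+\eta/\lambda_1(G))(G+\eta)^{-1}$, and $g(z)\to1$ as $z\to0$. With \eqref{eq:lower}, this proves the last two claims of the theorem.

\emph{Step 3: upper bound for $\lambda_1(G)$.} Suppose that for some $\epsilon'>0$ the event $\lambda_1(G)\ge(1+\epsilon')\Delta^2$ has probability bounded away from zero along a subsequence. By a diagonal argument we can select realizations in this event for which $g_d(z)\to g(z)$ for all rational $z>0$. These functions $g_d$ are analytic on $\{\operatorname{Re}z>-1-\epsilon'\}$, and on each compact subset they satisfy $|g_d(z)|\le Cg_d(1)$. By Vitali's theorem they converge to an analytic function. It is real on the real axis and satisfies \eqref{eq:g} on the whole half-plane. But the discriminant
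\[
\Big(1+\frac{1-y}{1+y}\,z\Big)^2+\frac{4y^2z}{(1+y)^2}
\]
vanishes at $z=-1$ and has a positive derivative there. So \eqref{eq:g} has no real root for $z$ slightly below $-1$, a contradiction.

\emph{Step 4: the case $y=0$.} Split the rows into blocks of size $bN$ for a fixed integer $b\ge2$. Since $\lambda_1$ is superadditive, \eqref{eq:lower} gives $\liminf\E\lambda_1(G)/n\ge(1-b^{-1/2})^2$, and $b$ is arbitrary. The variables $u^\top Gu/n$ and $\tr G/(nN)$ have mean one and variance $O(1/n)$, and both are at least $\lambda_1(G)/n$. Hence all three tend to one in probability. It remains to note that
\[
\frac1{u^\top Gu}\le u^\top G^{-1}u\le\frac1{\lambda_1(G)},\qquad
\frac{N^2}{\tr G}\le\tr G^{-1}\le\frac{N}{\lambda_1(G)} .\qedhere
\]
\end{proof}

\subsection{Proofs for Section \ref{sec:ls}}

\begin{proof}[Proof of Corollary \ref{cor:ls}]
1. The conditional risk equals $\sum_i\psi(\bw_i)\,b_i$, where
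\[
b_i=|G^{-1}v_i|^2=\sum_{\mu_j>0}\mu_j^{-1}e_j(i)^2
\]
in terms of the eigenpairs of $H$. By Theorem \ref{th:soft}, the average of the $b_i$ is $\tr G^{-1}/n=(1+o_\Prob(1))N/(an)$, which is of order $1/a$.

Fix $0<z<1/6$ and let $\eta=z\Delta^2$. If $\lambda_1(G)\ge\Delta^2/2$, then
\[
h_i(2\eta)-h_i(\eta)=\sum_j\frac{\eta\mu_j\,e_j(i)^2}{(\mu_j+\eta)(\mu_j+2\eta)}\in\big[(1-6z)\eta b_i,\ \eta b_i\big].
\]
By \eqref{eq:local}, the left side is w.o.p.\ within $o(a/N)$ of a number which does not depend on $i$. Hence $(1-6z)\max_ib_i\le\min_ib_i+o_\Prob(1/a)$. As $z$ is arbitrary, $b_i=(1+o_\Prob(1))N/(an)$ uniformly in $i$.

Finally, $\psi(\bW)\ge0$, so Lemma \ref{lem:poly}(i) and H\"older's inequality give $\|\psi(\bW)\|_2\le C\bar\psi$. Therefore $n^{-1}\sum_i\psi(\bw_i)=(1+o_\Prob(1))\bar\psi$.

2. With $y$ from Step 5 of the proof of Theorem \ref{th:hard},
\[
u^\top(\widehat\vartheta-\vartheta)=\sum_iy_i\big(\widehat f_i-f(\bw_i)\big).
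\]
The bound on the rows of $U$ gives $(y_i')^2\le CD^4|y|^2/N$. Together with \eqref{eq:y} this shows that $\max_i|y_i|=o_\Prob(|y|)$. By Lemma \ref{lem:poly}(i), w.o.p.\ $\psi(\bw_i)=(1+o(1))\bar\psi$ for all $i$. By Lyapunov's theorem, the conditional law of the sum divided by $\bar\psi^{1/2}|y|$ converges in probability to $\mathcal N(0,1)$. The variable $|y|^{-2}$ is a function of the support and converges in distribution to $\chi^2_{a+1}$. The two limits are therefore independent, and the claim follows.
\end{proof}

\appendix

\section{Supplement: Proofs of Lemmas \ref{lem:poly} and \ref{lem:clt}}

\begin{proof}[Proof of Lemma \ref{lem:poly}]
(i) We use induction on the degree. Write $F-\E F=\sum_jF_j$ with martingale differences $F_j=\sum_{i\ge1}\varphi_{j,i}(W_j)F_{j,i}$. The inner sum has at most $2k$ terms, and the $F_{j,i}$ are polynomials in $W_1,\dots,W_{j-1}$ of lower degree than $F$. By (A2), the induction hypothesis and orthogonality, $\|F_j\|_q\le C_q\|F_j\|_2$. Burkholder's inequality gives
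\[
\|F-\E F\|_q^2\le C_q\sum_j\|F_j\|_q^2\le C_q'\var F .
\]
The second statement follows from Markov's inequality.

(ii) Let $A_{j,i}$ be the Appell polynomials of $\xi_j$, defined by $A_{j,0}=1$, $A_{j,i}'=iA_{j,i-1}$ and $\E A_{j,i}(\xi_j)=0$ for $i\ge1$. Put $A_\alpha=\prod_jA_{j,\alpha_j}(\xi_j)$. Then $\E\partial^{\alpha'}A_\alpha$ equals $\alpha!$ if $\alpha'=\alpha$ and zero otherwise. Consequently
\[
F=\sum_\alpha\frac{\E\partial^\alpha F}{\alpha!}\,A_\alpha .
\]
Terms whose multi-indices have different supports are orthogonal. Each support carries at most $C$ multi-indices, and $\|A_\alpha\|_2\le C$. This gives the claim.

(iii) Let $v'$ arise from $v$ by resampling $W_j$. Let $\Pi_j$ project onto the basis functions which involve $W_j$, so that $\tr\Pi_j\le Cd^{k-1}$ and $\|\sum_j\Pi_j\|\le k$. We have
\[
v^\top Lv-v'^\top Lv'=\big(\Pi_j(v-v')\big)^\top\Pi_jL(v+v').
\]
By (i) and Minkowski's inequality, $(\E|L'v|^4)^{1/2}\le C\nF{L'}^2$ for every matrix $L'$. So by the Cauchy--Schwarz inequality the difference has second moment at most $Cd^{k-1}\nF{\Pi_jL}^2$. Now sum over $j$ and apply the Efron--Stein inequality.
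\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:clt}]
(i) Write $Q_l=Q_{x_l}$ and $Q=(Q_l)_{l\le s}$, and let $\partial_j$ be the derivative in $\xi_j$. Then $\E|X-Q|\le\sqrt s\,\tau$. Further, $\|\partial_jQ_l\|_2\le\|T^{(1)}_{x_l}\|\le\tau$ and $\sum_j\|\partial_jQ_l\|_2^2\le k$. By Lemma \ref{lem:poly}(i),
\begin{equation}\label{eq:third}
\sum_j\E|\partial_jQ_l|^3\le C\tau .
\end{equation}

Put $\Psi_{ll'}=k^{-1}\sum_j\partial_jQ_l\,\partial_jQ_{l'}$. Its mean is $\E Q_lQ_{l'}=\mathbf 1\{l=l'\}+O(\tau^2)$. By the Leibniz rule, each array of derivatives of $\Psi_{ll'}$ is, up to permutations of the indices, a sum of boundedly many arrays
\[
k^{-1}\sum_j\nabla^i\partial_jQ_l\otimes\nabla^{i'}\partial_jQ_{l'},\qquad i+i'\ge1 .
\]
The entries of $\nabla^i\partial_jQ_l$ are homogeneous multilinear polynomials of degree $k-1-i$. So the mean of the displayed array vanishes unless $1\le i=i'\le k-1$. In that case it is a constant multiple of $T^{(i)}_{x_l}(T^{(i)}_{x_{l'}})^\top$, whose Frobenius norm is at most $\sqrt{k!}\,\tau$. Lemma \ref{lem:poly}(ii) now gives
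\begin{equation}\label{eq:psi}
\E\big|\Psi_{ll'}-\mathbf 1\{l=l'\}\big|\le C\tau .
\end{equation}

Let $g:\R^s\to\R$ have first and second partial derivatives bounded by $K$, and denote its first partial derivatives by $g_l$. We have $Q_l=k^{-1}\sum_j\xi_j\partial_jQ_l$ and $Q=Q^{(j)}+\xi_j\partial_jQ$, where $Q^{(j)}$ and $\partial_jQ$ do not depend on $\xi_j$. Expand $g$ and the $g_{l'}$ around $Q^{(j)}$, and use $\E\xi_j=0$ and $\E\xi_j^2=1$. This yields
\[
\Big|\E[\xi_j\partial_jQ_l\,g(Q)]-\sum_{l'}\E[\partial_jQ_l\,\partial_jQ_{l'}\,g_{l'}(Q)]\Big|
\le CK\sum_{l',l''}\E|\partial_jQ_l\,\partial_jQ_{l'}\,\partial_jQ_{l''}| .
\]
Summing over $j$ and using \eqref{eq:third} and \eqref{eq:psi}, we obtain
\begin{equation}\label{eq:stein}
\big|\E[Q_l\,g(Q)]-\E g_l(Q)\big|\le CKs^2\tau .
\end{equation}

Let $F:\R^s\to\R$ be $1$-Lipschitz, and put $\sigma=\tau^{1/3}$ and $F^\sigma=\E F(\,\cdot+\sigma Z)$. Then $|F-F^\sigma|\le\sigma\sqrt s$, and the second and third partial derivatives of $F^\sigma$ are bounded by $C\sigma^{-2}$. With $Z$ independent of $Q$ and $Z_t=\sqrt t\,Q+\sqrt{1-t}\,Z$, Gaussian integration by parts gives
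\[
\frac{d}{dt}\E F^\sigma(Z_t)=\frac12\sum_l\Big(t^{-1/2}\,\E[Q_lF^\sigma_l(Z_t)]-\E F^\sigma_{ll}(Z_t)\Big).
\]
Apply \eqref{eq:stein}, conditionally on $Z$, to $g=t^{-1/2}F^\sigma_l(\sqrt t\,\cdot+\sqrt{1-t}\,Z)$. The derivative is then at most $Cs^3\tau\sigma^{-2}$ in absolute value. Hence $|\E F(X)-\E F(Z)|\le Cs^3\tau^{1/3}$, and the Kantorovich--Rubinstein theorem provides the coupling.

(ii) For $l\ne l'$ apply (i) to the pair $X=(X_l,X_{l'})$. Since
\[
|X_l^2X_{l'}^2-Z_1^2Z_2^2|\le C|X-Z|^{1/2}(|X|+|Z|)^{7/2},
\]
the Cauchy--Schwarz inequality and Lemma \ref{lem:poly}(i) give $|\operatorname{Cov}(X_l^2,X_{l'}^2)|\le C\tau^{1/6}$. Also $\var X_l^2\le C$. The claim follows from $v^\top Lv=\sum_l\mu_lX_l^2$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abbe, E., Shpilka, A. and Wigderson, A. (2015). Reed--Muller codes for random erasures and errors. \emph{IEEE Trans. Inform. Theory} 61.
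\item Adamczak, R. and Wolff, P. (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. \emph{Probab. Theory Related Fields} 162.
\item Baldi, P. and Vershynin, R. (2019). Polynomial threshold functions, hyperplane arrangements, and random tensors. \emph{SIAM J. Math. Data Sci.} 1.
\item Batson, J., Spielman, D. A. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41.
\item Beran, R. and Hall, P. (1992). Estimating coefficient distributions in random coefficient regressions. \emph{Ann. Statist.} 20.
\item Botosaru, I. and Powell, J. L. (2026). Moments of random coefficients in short panels. arXiv:2608.31085.
\item Bryson, J., Vershynin, R. and Zhao, H. (2021). Marchenko--Pastur law with relaxed independence conditions. \emph{Random Matrices Theory Appl.} 10.
\item Cacciapuoti, C., Maltsev, A. and Schlein, B. (2013). Local Marchenko--Pastur law at the hard edge of sample covariance matrices. \emph{J. Math. Phys.} 54.
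\item Chafa\"i, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probab. Theory Related Fields} 170.
\item de Jong, P. (1990). A central limit theorem for generalized multilinear forms. \emph{J. Multivariate Anal.} 34.
\item Edelman, A. (1988). Eigenvalues and condition numbers of random matrices. \emph{SIAM J. Matrix Anal. Appl.} 9.
\item Gaillac, C. and Gautier, E. (2022). Adaptive estimation in the linear random coefficients model when regressors have limited variation. \emph{Bernoulli} 28.
\item Hermann, P. and Holzmann, H. (2025). Bounded support in linear random coefficient models: Identification and variable selection. \emph{Econometric Theory}; arXiv:2107.03245.
\item Hildreth, C. and Houck, J. P. (1968). Some estimators for a linear model with random coefficients. \emph{J. Amer. Statist. Assoc.} 63.
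\item Hoderlein, S., Klemel\"a, J. and Mammen, E. (2010). Analyzing the random coefficient model nonparametrically. \emph{Econometric Theory} 26.
\item Kogan, D., Nandy, S. and Huang, J. (2024). Extremal eigenvalues of random kernel matrices with polynomial scaling. arXiv:2410.17515.
\item Luh, K. (2026). Linear independence of random Boolean tensor powers at the dimension threshold. arXiv:2609.23858.
\item Misiakiewicz, T. (2022). Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression. arXiv:2204.10425.
\item Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.
\item Nourdin, I., Peccati, G. and Reinert, G. (2010). Invariance principles for homogeneous sums: Universality of Gaussian Wiener chaos. \emph{Ann. Probab.} 38.
\item Sankar, A., Spielman, D. A. and Teng, S.-H. (2006). Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.} 28.
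\item Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.} 41.
\item Swamy, P. A. V. B. (1970). Efficient inference in a random coefficient regression model. \emph{Econometrica} 38.
\item Tao, T. and Vu, V. (2010). Random matrices: The distribution of the smallest singular values. \emph{Geom. Funct. Anal.} 20.
\item von Soosten, P. and Warzel, S. (2019). Random characteristics for Wigner matrices. \emph{Electron. Commun. Probab.} 24.
\end{list}}

\end{document}
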